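\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\xc}{\operatorname{xc}}
\newcommand{\sxc}{\operatorname{sxc}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\prob}{\operatorname{Prob}}

\title[Number versus Size of Linear Matrix Inequalities]{Number versus Size of Linear Matrix Inequalities for 0/1-Polytopes of Small Notch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $V\subseteq\{0,1\}^d$ omit at most $N$ vertices of the cube and meet every $s$-dimensional face. We show that $\conv(V)$ has an extended formulation with $\ell$ linear matrix inequalities of size $m$ for every pair $(\ell,m)$ with $\ell m^2\ge (2d/s)^{O(s)}N^{1/2+o(1)}$. If $N\le 2^d$ and $s\log(2d/s)=o(\log N)$, this matches the counting bound of Averkov, Kaibel and Weltge along its entire trade-off curve, up to a factor $N^{o(1)}$.

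To the same precision, we determine the admissible pairs $(\ell,m)$ for the family of sparse paving matroid polytopes, and for the cube with $N$ random vertices removed, provided that $N$ is superpolynomial in $d$ and that a $2^{-o(d)}$ fraction of the vertices remains. In the latter case, the semidefinite and linear extension complexities are $N^{1/4+o(1)}$ and $N^{1/2+o(1)}$ with high probability.
\end{abstract}

\maketitle

\section{Introduction}

Let $\S^m_+$ be the cone of positive semidefinite matrices in the space $\S^m$ of real symmetric $m\times m$ matrices. An \emph{extended formulation of $P\subseteq\R^d$ with $\ell$ linear matrix inequalities (LMIs) of size $m$} is a representation
\begin{equation}\label{eqRep}
P=\varphi\bigl(\{z\in\R^n : M_1(z),\dots,M_\ell(z)\in\S^m_+\}\bigr)
\end{equation}
with affine maps $\varphi:\R^n\to\R^d$ and $M_i:\R^n\to\S^m$. For short, we call it an \emph{$(\ell,m)$-formulation}. The least $\ell$ that is possible for $m=1$ is the \emph{linear extension complexity} $\xc(P)$. The least $m$ that is possible for $\ell=1$ is the \emph{semidefinite extension complexity} $\sxc(P)$.

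Rothvo\ss~\cite{Rothvoss} and Bri\"et, Dadush \& Pokutta~\cite{BDP} showed by counting that these quantities are exponential for most $0/1$-polytopes. Averkov, Kaibel \& Weltge~\cite{AKW} placed both results on a single curve. By \cite[Thm.~1 and Sec.~4]{AKW}, for $d\ge3$ the number of $0/1$-polytopes in $\R^d$ of dimension at least one that have an $(\ell,m)$-formulation is at most
\begin{equation}\label{eqCount}
2^{32d^2\ell^2m^4}.
\end{equation}

This bound essentially counts the coefficients in \eqref{eqRep}. It sees the cone $(\S_+^m)^\ell$ only through its dimension, which is of order $\ell m^2$. Thus it credits one LMI of size $m$ with the power of $m^2$ linear inequalities, although only $m$ of them fit on its diagonal. It is natural to ask whether this exchange rate is real. We show that it is, for every block size, for polytopes that arise from the cube by shallow cuts.

A set $V\subseteq\{0,1\}^d$ has \emph{notch at most $s$} if it meets every $s$-dimensional face of $[0,1]^d$. A linear inequality has \emph{notch at most $s$} if the set of $0/1$-points satisfying it does; see \cite{BFHW,FHW}. A uniformly random subset of $\{0,1\}^d$ has notch $O(\log d)$ with high probability.

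\begin{thm}\label{thmMain}
There is an absolute constant $C$ with the following property. Let $1\le s\le d$ and $N\ge4$, and let $V\subseteq\{0,1\}^d$ be non-empty with $2^d-|V|\le N$. Let $\ell,m\in\N$ satisfy
\begin{equation}\label{eqMain}
\ell m^2\ \ge\ \Bigl(\frac{2d}{s}\Bigr)^{Cs}\cdot 2^{C\sqrt{\log N}\,\log\log N}\cdot\sqrt N .
\end{equation}
Then there is a convex set $R\supseteq V$ that has an $(\ell,m)$-formulation and satisfies every inequality of notch at most $s$ that is valid for $V$. In particular, if $V$ has notch at most $s$, then $\conv(V)$ has an $(\ell,m)$-formulation.
\end{thm}

In Section~\ref{secAppl} we compare \eqref{eqMain} with \eqref{eqCount}. If $N\le2^d$ and $s\log(2d/s)=o(\log N)$, the two bounds agree up to a factor $N^{o(1)}$, simultaneously for all $\ell$ and $m$. For example, almost all $0/1$-polytopes in $\R^d$ have an $(\ell,m)$-formulation whenever $\ell m^2\ge 2^{d/2+O(\sqrt d\log d)}$. At the two ends of this curve one finds that the exponents $d/2$ and $d/4$ in the lower bounds of \cite{Rothvoss,BDP,AKW} are the true ones for almost all $0/1$-polytopes. We do not determine the maximum extension complexities over \emph{all} $0/1$-polytopes: if the notch is linear in $d$, the first factor in \eqref{eqMain} is exponential.

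Let us review the closest earlier work. For arbitrary $0/1$-polytopes one has $\xc(P)=O(2^d/d)$ by \cite{AKW}. Angulo, Ahmed, Dey \& Kaibel~\cite{AADK} showed that the cube with $N$ forbidden vertices has linear extension complexity $O(dN)$. Fiorini, Huynh \& Weltge~\cite{FHW} captured all valid inequalities of notch at most $s$ by a linear formulation of size $O(dL^s)$, where $L$ is the size of a Boolean formula for $V$. Hrube\v{s} \& Talebanfard~\cite{HT} constructed, for every $V$, a polytope of linear extension complexity $O(2^{d/2})$ whose set of $0/1$-points is $V$. That polytope is in general larger than $\conv(V)$. In fixed dimension, Kwan, Sauermann \& Zhao~\cite{KSZ} proved that the square-root bound on the linear extension complexity is attained by random polytopes. Our partition of the vertices into well-separated classes is inspired by their colouring argument. The quadratic exchange rate is known for the Euclidean ball in $\R^n$, whose semidefinite extension complexity is about $2\sqrt n$; see Li \& Shu~\cite{LS}.

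The main task in the proof is to store $\ell^2m^4$ arbitrary bits in a formulation in such a way that each of them can be read reliably. An LMI can bound the operator norm of an $m\times m$ matrix of signs. This gives good control of the average error in a column, but poor control of a single entry. We therefore store codewords of a locally decodable code in the columns, select a column by LMIs, and decode it by linear inequalities. This is done in Section~\ref{secSep}, with the tools from Section~\ref{secFact}. In Section~\ref{secProof} we turn the resulting separation of points into exact valid inequalities.

\subsubsection*{Notation}
Logarithms are to base $2$, and constants in $O(\cdot)$ are absolute. For $0/1$-vectors, $|x-v|$ is the Hamming distance. We identify $\{0,1\}^n$ with $\F_2^n$ when speaking of linear maps and subspaces. The \emph{index} of an affine subspace $\Gamma\subseteq\F_2^d$ is $2^d/|\Gamma|$. The Euclidean norm and the operator norm are both written $\|\cdot\|$, and $e_a$ denotes a standard unit vector.

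\section{Factorizations with blocks of given size}\label{secFact}

For a function $g:X\times Y\to\R$, let $\rk_m(g)$ be the least $\ell$ such that
\[
g(x,y)=\sum_{i=1}^\ell\langle A_i(x),B_i(y)\rangle
\qquad\text{with } A_i(x),B_i(y)\in\S^m_+ ,
\]
and let $\rk_m(g)=\infty$ if there is no such $\ell$. Thus $\rk_1$ is the nonnegative rank. We need the easy direction of the factorization theorem of Yannakakis~\cite{Yan} and Gouveia, Parrilo \& Thomas~\cite{GPT}.

\begin{lem}\label{lemLift}
Let $V\subseteq\R^d$ be non-empty and let $\cF$ be a set of affine functions on $\R^d$. If the function $(x,f)\mapsto f(x)$ on $V\times\cF$ has $\rk_m\le\ell$, then there is a convex set $R\supseteq V$ with an $(\ell,m)$-formulation on which every $f\in\cF$ is nonnegative.
\end{lem}
\begin{proof}
The tuples $(u,Z_1,\dots,Z_\ell)\in\R^d\times(\S^m)^\ell$ with $f(u)=\sum_i\langle Z_i,B_i(f)\rangle$ for all $f\in\cF$ form an affine subspace. It contains $(x,A_1(x),\dots,A_\ell(x))$ for every $x\in V$. Parametrize it by some $\R^n$, impose $Z_i\in\S^m_+$ for all $i$, and project onto $u$.
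\end{proof}

\begin{lem}\label{lemRules}
The following rules hold, also with the roles of $X$ and $Y$ exchanged.
\begin{enumerate}[\upshape(a)]
\item $\rk_m(g+h)\le\rk_m(g)+\rk_m(h)$ and $\rk_m(gh)\le\rk_m(g)\rk_1(h)$.
\item $\rk_m$ does not increase if $x$ is replaced by a function of a new first argument, or if $g$ is multiplied by a nonnegative function of $x$. If $X$ is partitioned, then $\rk_m(g)$ is at most the sum of the ranks of the restrictions to the parts.
\item If $g\ge0$ depends on $x$ only through a map with at most $t$ values, then $\rk_1(g)\le t$.
\item If $t\in\N$ and $m'\ge tm$, then $\rk_{m'}(g)\le\lceil\rk_m(g)/t\rceil$.
\item If $g(x,y)=Q_x(\psi(y))$, where $\psi:Y\to\R^k$ and every $Q_x$ is a polynomial of degree at most two that is nonnegative on $\R^k$, then $\rk_{k+1}(g)\le1$.
\end{enumerate}
\end{lem}
\begin{proof}
Rules (a) and (b) follow from the definition. For (c), expand $g$ along the indicator functions of the fibres of the map. For (d), place $t$ blocks on the diagonal of one matrix and pad with zeros. For (e), write $Q_x(z)=\langle A(x),(1,z)(1,z)^\top\rangle$ with $A(x)\in\S^{k+1}_+$.
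\end{proof}

Rules (a) and (b) will be used without reference. The next two lemmas express dynamic programs as factorizations. Both ideas are standard; see \cite{Hrubes} and \cite{MRC}.

\begin{lem}\label{lemParity}
On $\{0,1\}^t\times\{0,1\}^t$, the function $|x-v|-|(x_1\oplus\dots\oplus x_t)-(v_1\oplus\dots\oplus v_t)|$ has $\rk_1\le4t$.
\end{lem}
\begin{proof}
Let $\sigma_j$ and $\tau_j$ be the parities of the first $j$ bits of $x$ and $v$. The function is the sum of the $t$ nonnegative terms $|\sigma_{j-1}-\tau_{j-1}|+|x_j-v_j|-|\sigma_j-\tau_j|$. Each depends on $x$ only through $(\sigma_{j-1},x_j)$.
\end{proof}

\begin{lem}\label{lemCoset}
Let $\Gamma\subseteq\{0,1\}^d$ be an affine subspace of index $B$, and let $\cF$ be the set of real affine functions that are nonnegative on $\Gamma$. Then $(x,f)\mapsto f(x)$ has $\rk_1\le3dB$ on $\Gamma\times\cF$.
\end{lem}
\begin{proof}
Write $\Gamma=\{x:Hx=\sigma\}$, where $H$ has $\log B$ rows, and put $\tau_j(x)=H(x_1,\dots,x_j,0,\dots,0)$. For $f(x)=c_0+\sum_jc_jx_j$, let $\phi_j(\tau)$ be the minimum of $\sum_{i\le j}c_ix_i$ over all $x\in\{0,1\}^d$ with $\tau_j(x)=\tau$. For $x\in\Gamma$ we have
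\[
f(x)=\bigl(c_0+\phi_d(\sigma)\bigr)+\sum_{j=1}^d\bigl(\phi_{j-1}(\tau_{j-1}(x))+c_jx_j-\phi_j(\tau_j(x))\bigr).
\]
The first term equals $\min_\Gamma f\ge0$. The $j$-th summand is nonnegative and depends on $x$ only through $(\tau_{j-1}(x),x_j)$. Hence the rank is at most $1+2dB$.
\end{proof}

\section{Separation of two subsets of the cube}\label{secSep}

Let $r\ge2$, let $q\ge2$ be a power of two, and put $K=q^r$. We identify the additive group $\F_q^r$ with $\{0,1\}^{\log K}$. Let $\cC$ be the set of all $y:\F_q^r\to\{0,1\}$ that have an even number of ones on every affine line. This is the lifted parity code, a relative of the Reed--Muller code; see \cite{GKS,Yek}. Part (i) of the following lemma is well known. Part (ii) shows that the usual decoding along lines has a factorization of nearly linear size, even if the position to be decoded is variable.

\begin{lem}\label{lemCode}
\begin{enumerate}[\upshape(i)]
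\item If $H\subseteq\F_q$ and $1\le|H|\le q/r$, then every function $H^r\to\{0,1\}$ extends to an element of $\cC$.
\item As a function of $(y,p),(y',p')\in\cC\times\F_q^r$,
\[
\frac qK|y-y'|+q|p-p'|-|y(p)-y'(p')|
\]
has $\rk_1\le12K\log K$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Interpolate by a polynomial of degree less than $|H|$ in each variable. Its total degree is at most $q-r\le q-2$. Since $\sum_{z\in\F_q}z^j=0$ for $0\le j\le q-2$, it sums to zero on every line. Now compose it with an $\F_2$-linear map $\F_q\to\F_2$ that sends $1$ to $1$.

(ii) We move the positions to the origin one bit at a time. For $0\le j\le J:=\log K$, put $y_j(z)=y(z+(p_1,\dots,p_j,0,\dots,0))$. Define $y'_j$ in the same way from $(y',p')$, and let $\delta_j=|y_j-y_j'|/K$. Consider
\[
g_j=\delta_{j-1}+|p_j-p'_j|-\delta_j ,
\]
and partition the two arguments according to $p_j$ and $p_j'$. If $p_j=p'_j$, then $g_j=0$. Otherwise $g_j=\delta_{j-1}+(1-\delta_j)$ is a sum of $2K$ nonnegative terms, each depending on the first argument through one bit. Thus $\rk_1(g_j)\le8K$.

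Let $E(z)=|y_J(z)-y'_J(z)|$, so that $E(0)=|y(p)-y'(p')|$. As $y_J,y'_J\in\cC$, Lemma~\ref{lemParity} shows that $\sum_{z\in L\setminus\{0\}}E(z)-E(0)$ has $\rk_1\le4(q-1)$ for every line $L$ through $0$. There are $(K-1)/(q-1)\ge K/q$ such lines, and they partition $\F_q^r\setminus\{0\}$. Summing over them and adding a nonnegative multiple of $E(0)$, we see that $K\delta_J-(K/q)E(0)$ has $\rk_1\le4K$. The function in (ii) equals $q\sum_jg_j+q\delta_J-E(0)$.
\end{proof}

We also use the matrix Bernstein inequality \cite[Thm.~1.6]{Tropp} in the following form. If $Z_j$ are independent centred random $\mu\times\mu$ matrices with $\|Z_j\|\le1$, and if $\sum_j\mathbb E\,Z_jZ_j^\top$ and $\sum_j\mathbb E\,Z_j^\top Z_j$ have norm at most one, then
\begin{equation}\label{eqBernstein}
\prob\Bigl(\Bigl\|\sum_jZ_j\Bigr\|\ge\tau\Bigr)\le2\mu\exp\Bigl(-\frac{\tau^2/2}{1+\tau/3}\Bigr)\qquad(\tau\ge0).
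\end{equation}

For the rest of this section, let $n\ge4$, and let $\lambda,\mu\in\{1,2,4,\dots\}$ and $k$ satisfy
\begin{equation}\label{eqShape}
\lambda^2\mu^4=2^n,\qquad k=4\mu-3 .
\end{equation}
Note that $k=1$ for $\mu=1$, and that $k\ge2\mu+1$ otherwise.

\begin{thm}\label{thmSep}
There is a number $\Lambda$ with $1\le\Lambda\le2^{O(\sqrt n)}$ such that, for all disjoint $X,Y\subseteq\{0,1\}^n$, the function $\Lambda|x-v|-1$ on $X\times Y$ has
\[
\rk_k\le\lambda\cdot2^{O(\sqrt n\log n)} .
\]
\end{thm}
\begin{proof}
\emph{Encoding.} Put $r=\lceil\sqrt n\,\rceil$ and $h=\lceil\log(\lambda\mu)/r\rceil$. Let $q$ be the power of two with $r2^h\le q<2r2^h$, and choose $H\subseteq\F_q$ with $|H|=2^h$. Then $q=2^{O(\sqrt n)}$, and $K=q^r$ is a power of two with
\begin{equation}\label{eqK}
\lambda\mu\le|H|^r\le K\le(4r)^r\lambda\mu .
\end{equation}
In particular, $\log K=O(n)$.

Split $x\in\{0,1\}^n$ as $x=(i,a,b,c,p)$, where $i$ has $\log\lambda$ bits, each of $a,b,c$ has $\log\mu$ bits, and $p$ has $\log(\lambda\mu)$ bits. Write $\omega=(i,a,b,c)$, and use primed letters for the blocks of $v$. Fix an injection $\beta$ from the possible values of $p$ into $H^r$. By Lemma~\ref{lemCode}(i), there are words $y_\omega\in\cC$ such that $y_\omega(\beta(p))=1$ if and only if $(\omega,p)\in X$.

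We mask these words by signs $\xi_j(a),\eta_j(b),\zeta_j(c)\in\{\pm1\}$, where $j\in\F_q^r$. Define $w_\omega\in\{\pm1\}^K$ by
\[
w_\omega(j)=(-1)^{y_\omega(j)}\,\xi_j(a)\,\eta_j(b)\,\zeta_j(c).
\]
Partition $\F_q^r$ into $K/\mu$ sets $G$ of size $\mu$, and consider the $\mu\times\mu$ matrices
\[
M_{G,i,b,c}=\frac1{\sqrt\mu}\bigl(w_{(i,a,b,c)}(j)\bigr)_{j\in G,\,a},
\qquad
U_{\omega',i}=\frac1K\bigl(\langle w_{\omega'},w_{(i,a',b,c)}\rangle\bigr)_{b,\,c}.
\]

\emph{Choice of the signs.} We claim that the signs can be chosen so that all these matrices have norm at most $\gamma=O(n)$. Choose them independently and uniformly. Each matrix is then a sum of independent matrices $Z_j$, one for each index $j$ involved.

For $M_{G,i,b,c}$, the matrix $Z_j$ has a single non-zero row, which consists of independent uniform entries $\pm\mu^{-1/2}$. Hence $\|Z_j\|=1$, and both variance sums equal the identity.

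For $U_{\omega',i}$, the entry $(b,c)$ of $Z_j$ equals $\eta_j(b)\eta_j(b')\zeta_j(c)\zeta_j(c')/K$ up to a fixed sign. Replace the entry $(b',c')$ of every $Z_j$ by zero, which changes the norm of the sum by at most one. The remaining entries are centred and pairwise uncorrelated. So $\|Z_j\|\le\mu/K\le1$, and both variance sums are diagonal with entries at most $\mu/K\le1$.

There are $2^{O(n)}$ matrices in total, so the claim follows from \eqref{eqBernstein} and the union bound. We fix such signs.

\emph{Decoding.} For functions on $X\times Y$, write $g\preceq g'$ if $\rk_k(g'-g)=O(nK/\mu)$. This relation may be added and chained a bounded number of times. Since $k\ge\mu$, rule (d) shows that it holds whenever $\rk_1(g'-g)=O(nK)$. In particular, by \eqref{eqK} and rule (c), it holds whenever $g'-g$ is nonnegative and depends on $x$ only through one of the five blocks.

Let $\delta=|y_\omega-y_{\omega'}|/K$, and let $\delta^*$ be the fraction of positions in which $w_\omega$ and $w_{\omega'}$ differ. On $X\times Y$ we have $y_\omega(\beta(p))=1$ and $y_{\omega'}(\beta(p'))=0$. Hence Lemma~\ref{lemCode}(ii) gives
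\begin{equation}\label{eqStep1}
1\ \preceq\ q\delta+q|\beta(p)-\beta(p')|\ \preceq\ q\delta+q(\log K)|p-p'| .
\end{equation}
The sign $(-1)^{y_\omega(j)}$ is the product of $w_\omega(j)$ and the three masks. Apply Lemma~\ref{lemParity} with $t=4$ for every $j$ and take the average. The fraction of indices $j$ with $\xi_j(a)\ne\xi_j(a')$ is at most $|a-a'|$ and depends on $x$ only through $a$. The other two masks are treated alike, so
\begin{equation}\label{eqStep2}
\delta\ \preceq\ \delta^*+|a-a'|+|b-b'|+|c-c'| .
\end{equation}

\emph{Selection.} It remains to bound $2\delta^*=1-\langle w_{\omega'},w_\omega\rangle/K=D_1+D_2$, where
\[
D_1=1-U_{\omega',i}(b,c),\qquad D_2=\tfrac1K\langle w_{\omega'},w_{(i,a',b,c)}-w_\omega\rangle .
\]
Put $\eps=1/(3q)$ and $\kappa=\gamma^2/(4\eps)$. For every matrix $M$ with $\|M\|\le\gamma$ and all vectors $u,z$, we have
\begin{equation}\label{eqAMGM}
u^\top Mz\le\eps\|u\|^2+\kappa\|z\|^2 .
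\end{equation}

For $D_1$, partition $X$ into $\lambda$ parts according to $i$. Fix $i$ and $v$, and let $U=U_{\omega',i}$. The entry $U(b',c')$ is at least $-1$, and it equals $1$ if $i=i'$. By \eqref{eqAMGM}, all $u,z\in\R^\mu$ satisfy
\begin{align*}
1-u^\top Uz&=1-U(b',c')+(e_{b'}-u)^\top Ue_{c'}+u^\top U(e_{c'}-z)\\
&\le2|i-i'|+\eps+\kappa\|u-e_{b'}\|^2+\eps\|u\|^2+\kappa\|z-e_{c'}\|^2 .
\end{align*}
Within one part, the difference of the two sides is a nonnegative quadratic polynomial on $\R^{2\mu}$ that depends only on $v$. We evaluate it at $(u,z)=(e_b,e_c)$, which depends only on $x$. By rule (e), each part costs one block of size $2\mu+1$. If $\mu=1$, we use rule (c) instead. Thus
\[
D_1\ \preceq\ 2\eps+2|i-i'|+\kappa\|e_b-e_{b'}\|^2+\kappa\|e_c-e_{c'}\|^2 .
\]

For $D_2$, let $u_G$ be the restriction of $w_{\omega'}/\sqrt\mu$ to $G$. This is a unit vector, and $D_2$ is the average over $G$ of $u_G^\top M_{G,i,b,c}(e_{a'}-e_a)$. For each $G$, the polynomial
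\[
\eps\|u\|^2+\kappa\|z-e_a\|^2-u^\top M_{G,i,b,c}(z-e_a)
\]
is nonnegative on $\R^{2\mu}$ and depends only on $x$. We evaluate it at $(u,z)=(u_G,e_{a'})$, which depends only on $v$. By rule (e), each of the $K/\mu$ sets $G$ costs one block. If $\mu=1$, the point $(u_G,e_{a'})$ takes at most two values and we use rule (c). Thus
\[
D_2\ \preceq\ \eps+\kappa\|e_a-e_{a'}\|^2 .
\]

Finally, $\|e_a-e_{a'}\|^2\preceq2|a-a'|$, and likewise for $b$ and $c$. Moreover, the distance within any one block is $\preceq|x-v|$. Together with \eqref{eqStep1} and \eqref{eqStep2}, this yields
\[
1\ \preceq\ \tfrac32q\eps+\tfrac12\Lambda|x-v|=\tfrac12+\tfrac12\Lambda|x-v|
\]
for some $\Lambda=O(q^2n^2)=2^{O(\sqrt n)}$. By \eqref{eqK}, we have $nK/\mu\le\lambda\cdot2^{O(\sqrt n\log n)}$.
\end{proof}

Theorem~\ref{thmSep} separates $X$ from the points of $Y$ only with the small margin $1/\Lambda$. Polynomial fingerprints raise the margin to a constant. For a finite indexed family $\cH$ of maps on $\{0,1\}^n$, let $\pi_\cH(x,v)$ be the fraction of $h\in\cH$ with $h(x)=h(v)$.

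\begin{lem}\label{lemAmplify}
There is a family $\cH$ of linear maps $\{0,1\}^n\to\{0,1\}^\rho$ with $|\cH|\,2^\rho\le2^{O(\sqrt n\log n)}$ such that, for all disjoint $X,Y\subseteq\{0,1\}^n$, the function $\frac12-\pi_\cH$ on $X\times Y$ has $\rk_k\le\lambda\cdot2^{O(\sqrt n\log n)}$.
\end{lem}
\begin{proof}
Take $\Lambda$ from Theorem~\ref{thmSep}. Let $t=\lceil\log n\rceil$, and let $Q=2^\rho$ be the least power of two with $Q-1\ge2\Lambda nt$. Fix distinct points $z_1,\dots,z_n\in\{0,1\}^t\subseteq\F_Q^t$. For $x\in\{0,1\}^n$, let $\hat x$ be the multilinear polynomial that equals $x_j$ at $z_j$ and vanishes on the rest of $\{0,1\}^t$. Let $\cH$ consist of the $Q^t$ maps $x\mapsto\hat x(z)$ with $z\in\F_Q^t$, and write $\pi=\pi_\cH$. These maps are $\F_2$-linear, and $\rk_1(\pi)\le Q^{t+1}$ by rule (c).

For $1\le j\le n$ and a line $L$ through $z_j$, put
\[
g_{j,L}(x,v)=t-|x_j-v_j|\cdot\bigl|\{z\in L:\hat x(z)=\hat v(z)\}\bigr| .
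\]
If $x_j\ne v_j$, then $\hat x-\hat v$ restricts to a polynomial of degree at most $t$ on $L$ that does not vanish at $z_j$. Hence $g_{j,L}\ge0$. This function depends on $x$ only through the restriction of $\hat x$ to $L$, so $\rk_1(g_{j,L})\le Q^{t+1}$. The $(Q^t-1)/(Q-1)$ lines through $z_j$ partition $\F_Q^t\setminus\{z_j\}$. Therefore
\[
\frac12-\pi=\Bigl(\frac12-\frac{\Lambda nt(Q^t-1)}{Q^t(Q-1)}\Bigr)+\frac{\Lambda}{Q^t}\sum_{j,L}g_{j,L}+\pi\cdot\bigl(\Lambda|x-v|-1\bigr).
\]
The first term is a nonnegative constant, and the second has $\rk_1\le nQ^{2t+1}$. The rank of the third is at most $Q^{t+1}$ times the rank in Theorem~\ref{thmSep}. The assertion follows, since $Q^t=2^{O(\sqrt n\log n)}$.
\end{proof}

\section{Proof of the main theorem}\label{secProof}

An inequality of small notch that cuts off a vertex has a large slack at all distant vertices.

\begin{lem}\label{lemNotch}
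Let $f$ be an affine function such that $f\ge0$ has notch at most $s$, and let $f(v)<0$ for some $v\in\{0,1\}^d$. Put $\theta=-\min_{\{0,1\}^d}f>0$. Then $f(x)\ge\theta$ for all $x\in\{0,1\}^d$ with $|x-v|\ge3s$.
\end{lem}
\begin{proof}
Let $z$ be a vertex at which the minimum is attained. On the cube we have $f(x)=\sum_jc_j|x_j-z_j|-\theta$ with $c_j\ge0$. Every $s$-dimensional face through $z$ has a vertex with $f\ge0$, so any $s$ of the coefficients $c_j$ sum to at least $\theta$. Hence $|v-z|<s$. It follows that $|x-z|>2s$, and thus $f(x)\ge2\theta-\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmMain}]
Let $W=\{0,1\}^d\setminus V$. Let $\cF$ be the set of affine functions $f$ such that $f\ge0$ is valid for $V$ and has notch at most $s$, and let $S(x,f)=f(x)$ on $V\times\cF$. By Lemma~\ref{lemLift}, it suffices to prove $\rk_m(S)\le\ell$. Let $n$ be the even integer with $2N\le2^n<8N$, so that $n\ge4$. For now, let $\lambda,\mu,k$ be any numbers as in \eqref{eqShape}, and take $\cH$ from Lemma~\ref{lemAmplify}.

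\emph{Hashing the forbidden vertices.} Under a uniformly random linear map $\{0,1\}^d\to\{0,1\}^n$, a given element of $W$ collides with another one with probability at most $N/2^n\le1/2$. So some linear map is injective on at least half of $W$. Repeating this with the rest, we partition $W$ into at most $n$ non-empty sets $W_\nu$, each with a linear map $\psi_\nu:\{0,1\}^d\to\{0,1\}^n$ that is injective on it. Choose maps $T_\nu:\{0,1\}^n\to W_\nu$ with
\[
T_\nu(\psi_\nu(v))=v\quad\text{for all }v\in W_\nu .
\]
For $x\in V$ we have $T_\nu(\psi_\nu(x))\ne x$, because $T_\nu$ takes its values in $W$.

\emph{Partitioning the slack function.} Choose an inclusion-maximal linear subspace of $\{0,1\}^d$ whose non-zero elements have weight at least $3s$. By maximality, every point is within distance $3s-1$ of it. Its index $B$ therefore satisfies
\[
B\le\sum_{j<3s}\binom dj\le(2d/s)^{O(s)} .
\]
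Partition $V$ according to the cosets of this subspace, and fix a coset $\Gamma$. The functions $f\in\cF$ that are nonnegative on $\Gamma$ contribute $\rk_1\le3dB$ by Lemma~\ref{lemCoset}. For every other $f\in\cF$, choose $v_f\in\Gamma$ with $f(v_f)<0$. Then $v_f\in W$, and Lemma~\ref{lemNotch} provides $\theta_f>0$ with
\begin{equation}\label{eqGap}
f(v_f)\ge-\theta_f\qquad\text{and}\qquad f(x)\ge\theta_f\ \text{ for all }x\in\Gamma\setminus\{v_f\}.
\end{equation}
Partition these functions according to the set $W_\nu$ that contains $v_f$. Fix $\nu$, and write $\psi=\psi_\nu$ and $T=T_\nu$. Next, partition $V\cap\Gamma$ into at most $2d$ parts, according to the first coordinate $j$ with $T(\psi(x))_j\ne x_j$ and the value $\sigma=x_j$. Fix a non-empty part.

By \eqref{eqGap}, the functions with $(v_f)_j\ne\sigma$ are nonnegative on the affine subspace $\{x\in\Gamma:x_j=\sigma\}$. They contribute $\rk_1\le6dB$ by Lemma~\ref{lemCoset}.

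For the remaining pairs $(x,f)$, the points $\psi(x)$ and $\psi(v_f)$ lie in the disjoint sets
\[
X=\{z\in\{0,1\}^n:T(z)_j\ne\sigma\}\quad\text{and}\quad Y=\{z\in\{0,1\}^n:T(z)_j=\sigma\},
\]
respectively. For $h\in\cH$, define
\[
g_h(x,f)=\begin{cases}f(x)+\theta_f&\text{if }h(\psi(x))=h(\psi(v_f)),\\ f(x)-\theta_f&\text{otherwise.}\end{cases}
\]
By \eqref{eqGap}, this is nonnegative for all $x\in\Gamma$. The fibres of $h\circ\psi$ divide $\Gamma$ into at most $2^\rho$ affine subspaces of index at most $2^\rho B$. On each of them, $g_h(\cdot,f)$ is the restriction of a real affine function. Lemma~\ref{lemCoset} thus gives $\rk_1(g_h)\le3dB\,4^\rho$. Now
\[
f(x)=\frac1{|\cH|}\sum_{h\in\cH}g_h(x,f)+2\theta_f\Bigl(\frac12-\pi_\cH\bigl(\psi(x),\psi(v_f)\bigr)\Bigr),
\]
and the rank of the last term is bounded by Lemma~\ref{lemAmplify}.

Summing over all parts and using $d\le(2d/s)^s$, we obtain an integer $\Omega\ge1$, independent of $\lambda$ and $\mu$, such that
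\begin{equation}\label{eqOmega}
\rk_{4\mu-3}(S)\le\Omega\lambda
\qquad\text{and}\qquad
\Omega\le(2d/s)^{O(s)}\,2^{O(\sqrt n\log n)} .
\end{equation}

\emph{Fitting the blocks.} For a sufficiently large constant $C$, condition \eqref{eqMain} implies $\ell m^2\ge256\,\Omega^3\,2^{n/2}$. If $m<8\Omega$, we take $\mu=1$ in \eqref{eqOmega} and get
\[
\rk_m(S)\le\rk_1(S)\le\Omega\,2^{n/2}\le\ell .
\]
Otherwise, let $\mu$ be the largest power of two with $8\Omega\mu\le m$ and $\mu^4\le2^n$, and put $\lambda=2^{n/2}/\mu^2$. Rule (d) with $t=2\Omega$ gives $\rk_m(S)\le\lceil\lambda/2\rceil$. If $\lambda\le2$, this equals $1\le\ell$. If $\lambda\ge4$, then the maximality of $\mu$ forces $16\Omega\mu>m$, and so $\lambda<256\,\Omega^2\,2^{n/2}/m^2\le\ell$.

This proves the first assertion. If $V$ has notch at most $s$, then so does every inequality that is valid for $V$, and hence $R=\conv(V)$.
\end{proof}

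\section{Applications}\label{secAppl}

In this section $d\to\infty$, and $N$ and $s$ may depend on $d$. We say that a family $\cP$ of polytopes in $\R^d$ has \emph{threshold $\sqrt N$} if, for every fixed $\eps>0$, all sufficiently large $d$ and all $\ell,m\in\N$, the following hold:
\begin{enumerate}[(I)]
\item if $\ell m^2\ge N^{1/2+\eps}$, then every member of $\cP$ has an $(\ell,m)$-formulation;
\item if $\ell m^2\le N^{1/2-\eps}$, then some member of $\cP$ has none.
\end{enumerate}
Setting $\ell=1$ or $m=1$, one then obtains
\[
\max_{P\in\cP}\sxc(P)=N^{1/4+o(1)}\qquad\text{and}\qquad\max_{P\in\cP}\xc(P)=N^{1/2+o(1)} .
\]

\begin{cor}\label{corWorst}
Let $N\le2^d$ and $1\le s\le d$ satisfy $s\log(2d/s)=o(\log N)$. Then the family of all polytopes $\conv(V)$, where $V\subseteq\{0,1\}^d$ has notch at most $s$ and $2^d-|V|\le N$, has threshold $\sqrt N$.
\end{cor}
\begin{proof}
Property (I) follows from Theorem~\ref{thmMain}. For (II), fix $\lfloor N/2\rfloor$ vertices of even weight. Removing any subset of them from $\{0,1\}^d$ leaves a set that meets every edge. So the family contains at least $2^{\lfloor N/2\rfloor}$ polytopes of positive dimension. The assumption implies $d=N^{o(1)}$, and (II) follows from \eqref{eqCount}.
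\end{proof}

\begin{cor}\label{corRandom}
Suppose that $\log N/\log d\to\infty$ and that $p:=1-N/2^d$ satisfies $p\ge2^{-o(d)}$. Let $W$ be a uniformly random $N$-element subset of $\{0,1\}^d$, and let $P=\conv(\{0,1\}^d\setminus W)$. Then, for every fixed $\eps>0$, the family $\{P\}$ satisfies \textup{(I)} and \textup{(II)} for all $\ell,m$ with probability tending to one.
\end{cor}
\begin{proof}
The cube has $3^d$ non-empty faces, and a given $s$-dimensional face has all its vertices in $W$ with probability at most $(N/2^d)^{2^s}$. If $N\le2^{d/2}$, take $s=2$. Then the notch exceeds $s$ with probability at most $3^d4^{-d}$. Otherwise take $s=\lceil\log(2d/p)\rceil=o(d)$. Then this probability is at most $3^d\exp(-2d)$. In both cases $s\log(2d/s)=o(\log N)$, so Theorem~\ref{thmMain} gives (I).

The number of choices for $W$ is $\binom{2^d}{N}\ge2^{\min\{N,\,2^d-N\}}=2^{N^{1-o(1)}}$. There are at most $N$ pairs $(\ell,m)$ as in (II). By \eqref{eqCount}, together they serve at most $N\cdot2^{32d^2N^{1-2\eps}}$ of these choices. Since $d=N^{o(1)}$, this is a vanishing fraction.
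\end{proof}

For the uniform distribution on all $0/1$-polytopes, we record the error term explicitly.

\begin{cor}\label{corUniform}
There is an absolute constant $C'$ such that, for $d\ge4$, a uniformly random $0/1$-polytope in $\R^d$ has the following property with probability at least $1-(3/8)^d$: it has an $(\ell,m)$-formulation for all $\ell,m$ with $\ell m^2\ge2^{d/2+C'\sqrt d\log d}$.
\end{cor}
\begin{proof}
Let $s=\lceil\log(3d)\rceil\le d$. The vertex set misses some $s$-dimensional face with probability at most $3^d2^{-2^s}\le(3/8)^d$. Apply Theorem~\ref{thmMain} with $N=2^d$.
\end{proof}

The last application uses Theorem~\ref{thmMain} for sets $V$ whose own notch is large. A matroid of rank $r$ is \emph{sparse paving} if all sets with $r-1$ elements are independent and all sets with $r+1$ elements are spanning.

\begin{cor}\label{corMatroid}
The family of base polytopes of sparse paving matroids on $\{1,\dots,d\}$ has threshold $\sqrt N$ with $N=2^d$.
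\end{cor}
\begin{proof}
Let $V$ be the set of incidence vectors of the bases of such a matroid of rank $r$. By Edmonds' description~\cite{Edmonds}, $\conv(V)$ is given by $x\in[0,1]^d$, the equation $\sum_jx_j=r$, and the inequalities $\sum_{j\in A}x_j\le r-1$ for the $r$-element non-bases $A$. In the presence of the equation, each of the latter is equivalent to
\[
\sum_{j\in A}(1-x_j)+\sum_{j\notin A}x_j\ge2,
\]
which has notch at most two. So $\conv(V)$ is the intersection of the set $R$ from Theorem~\ref{thmMain}, for $s=2$, with a hyperplane. This intersection needs no further LMI, and (I) follows.

For (II), we use the construction of Knuth~\cite{Knuth} and Graham \& Sloane~\cite{GS}. Sort the sets of size $r=\lfloor d/2\rfloor$ by the sum of their elements modulo $d$. Some class has at least $\binom dr/d=2^{d-o(d)}$ members, and no two of them share $r-1$ elements. Hence every subfamily of this class is the set of non-bases of a sparse paving matroid. Now apply \eqref{eqCount}.
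\end{proof}

\end{document}
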